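# On the Approximability of Allocation Problems for Arbitrary Classes of Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of $m$ indivisible items among $n$ agents whose monotone valuations come from a fixed class. In *welfare maximization* (WM) the objective is the total value. In *surplus maximization* (SM) items also have costs, agents have prior holdings, and the objective is the value added less the cost.

These problems are usually analyzed one class at a time. We classify them by the *switches* of the class, which are the pairs of bundles that are the only two demanded at some prices. Our main results are:

- If the two bundles of every switch differ in at most two items, then WM and SM have a deterministic PTAS with value queries. The valuations may have complements and may depend on any number of items.
- If a class contains the unit-demand valuations and has one longer switch, then both problems are NP-hard to approximate within some constant. For submodular classes containing the unit-demand valuations, the boundary is exactly gross substitutes.
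- Let $\kappa$ be the largest difference in size between two nested bundles that form a switch. Then SM has a $1/(4\kappa)$-approximation with demand queries. For every class with large finite $\kappa$, it has no $13/\kappa$-approximation unless NP $\subseteq$ BPP. If $\kappa$ is infinite, it has no constant-factor approximation unless P = NP.

The PTAS is local search. These valuations lack the simultaneous exchange property that yields alternating paths, so the analysis follows optimal solutions along a path of prices instead.

## 1 Introduction

Chakrabarty and Goel [CG10] proved hardness of approximation for budgeted allocation, submodular welfare and generalized assignment with one device. An agent takes either a large *switch item* or several small items, and this choice encodes a Boolean variable.

In this paper we ask whether such a choice is the only obstacle to an approximation scheme. We show that it is, for all classes of monotone valuations containing the unit-demand ones. If prices can force some agent to change three or more items at once, the allocation problem is hard to approximate. If they cannot, local search is an approximation scheme.

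### 1.1 Welfare and Surplus Maximization

A *valuation* is a monotone function $v:2^E\to\mathbb{Q}_{\ge0}$ on a finite set $E$, with $v(\emptyset)=0$. For other sets $S$ we read $v(S)$ as $v(S\cap E)$. A *class* is a family of valuations closed under renaming items. For a vector $p$ we write $p(S)=\sum_{j\in S}p_j$.

**Definition 1** *An instance of WM$(\mathcal V)$ has a set $Q$ of $m$ items and $n$ agents with valuations $v_i\in\mathcal V$. The task is to choose disjoint sets $S_i\subseteq Q$ maximizing $\sum_i v_i(S_i)$. In SM$(\mathcal V)$, item $j$ also has a cost $z_j\ge0$, and agent $i$ already holds a set $C_i$ disjoint from $Q$. The objective is then $\sum_i u_i(S_i)$, where*
$$u_i(S)=v_i(C_i\cup S)-v_i(C_i)-z(S).$$

Thus WM is a special case of SM. A *value query* returns $v_i(S)$, and a *demand query* returns a set maximizing $v_i(S)-p(S)$. Running times are measured in $n$, $m$ and the bit length of the numbers.

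**Definition 2** *Let $g:2^E\to\mathbb R\cup\{-\infty\}$ and $p\in\mathbb R^E$. The demand $D(g,p)$ consists of the sets of finite value that maximize $g(S)-p(S)$. Two distinct sets $S,T$ form a* switch *if $D(g,p)=\{S,T\}$ for some $p$. Its* length *is $|S\triangle T|$, and it is* nested *if one set contains the other. We call $g$* pairwise *if all its switches have length at most 2.*

Let $\ell(\mathcal V)$ be the supremum of the lengths of switches in $\mathcal V$. Let $\kappa(\mathcal V)$ be the same supremum over nested switches, taken to be at least 1.

**Previous and Related Work:** Welfare can be maximized in polynomial time for *gross substitutes* (GS) valuations [NS06, PL17]. Gul and Stacchetti [GS99] showed that a valuation is GS exactly when any undemanded set can be improved by adding at most one item and removing at most one. They also showed that no larger class guarantees a Walrasian equilibrium. The three-item obstruction to GS among submodular functions appears in [RGP02], and NP-hardness for submodular valuations in [LLN06].

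The vectors $\mathbf 1_S-\mathbf 1_T$ given by switches are the *demand types* of Baldwin and Klemperer [BK19], who used them to characterize the existence of equilibria. Up to sign, pairwise functions are the *valuated $\Delta$-matroids* of Cheung, Chin, Liu and Vinzant [CCLV25].

**Our results:** The first theorem decides when there is an approximation scheme.

**Theorem 1.1** *Let $\mathcal V$ be a class of valuations.*

*(a) If $\ell(\mathcal V)\le2$, then WM$(\mathcal V)$ and SM$(\mathcal V)$ have a deterministic PTAS using value queries.*

*(b) If $\ell(\mathcal V)\ge3$ and $\mathcal V$ contains the unit-demand valuations, then for some $\epsilon>0$ both problems are NP-hard to approximate within $1-\epsilon$. This holds even if each valuation depends on a constant number of items.*

The second determines the approximability of SM up to an absolute constant factor.

**Theorem 1.2** *Let $\mathcal V$ be any class and let $\kappa=\kappa(\mathcal V)$.*

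*(a) If $\kappa<\infty$, then SM$(\mathcal V)$ has a polynomial-time $1/(4\kappa)$-approximation using value and demand queries.*

*(b) If $\kappa$ is finite and exceeds an absolute constant, then SM$(\mathcal V)$ has no polynomial-time $13/\kappa$-approximation unless NP $\subseteq$ BPP. If $\kappa=\infty$, every constant factor is NP-hard.*

The third shows that the PTAS cannot in general be made fully polynomial.

**Theorem 1.3** *If $\mathcal V$ strictly contains the GS valuations, then WM$(\mathcal V)$ has no deterministic FPTAS unless P = NP. If $\ell(\mathcal V)\le2$, this holds unconditionally in the oracle model.*

Sections 2 and 3 give the algorithms, and Section 4 gives the lower bounds.

### 1.2 Relations to other allocation problems

**Budgeted allocation, submodular welfare and GAP:** Take an agent with budget 2 and bids $2,1,1$. At prices $1,\frac12,\frac12$, the agent demands either the first item or the other two. This is a switch of length 3, and it is the smallest form of the gadget in [CG10]. A GAP bin of capacity 2, with sizes and profits $2,1,1$, has the same valuation.

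A submodular function has no nested switch $S\subset T$ of length at least 2. Indeed, split $T\setminus S$ into nonempty parts $A$ and $B$. Submodularity makes $S\cup A$ or $S\cup B$ demanded as well. By Claim 1.5(ii) below and [GS99], a pairwise submodular valuation is therefore GS.

**Corollary 1.4** *Let $\mathcal V$ be a class of submodular valuations containing the unit-demand ones. If all its members are GS, then WM$(\mathcal V)$ is solvable in polynomial time. Otherwise it has no PTAS unless P = NP.*

**Matroid parity:** The closest earlier algorithms to Theorem 1.1(a) are the approximation schemes for matroid parity. Lee, Sviridenko and Vondrák [LSV13] treated unit weights by local search, and Soto [Sot14] treated weights in strongly base orderable matroids. General weighted matroids were handled recently in [Set26, Section 9]. These results concern a linear objective over a matroid. Our grouping of items by scale borrows the shifting idea used for matchings and matroids in [GP13, DG26].

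**Constraint satisfaction:** $\Delta$-matroids are the known barrier to NP-hardness for Boolean constraint problems in which each variable occurs twice [Fed01]. Even $\Delta$-matroids given by tables are tractable [KKR19]. Theorem 1.1(b) is an analogue, for approximation, of Feder's hardness result.

**Restricted complements:** Ratios of order $1/k$ are known for the supermodular degree [FI13], the supermodular width [CTZ19] and the MPH hierarchy [FFI+15]. The lower bounds there concern the whole family of valuations with parameter $k$. Theorem 1.2(b), which is for SM, holds for each individual class.

### 1.3 Switches and pairwise functions

A *restriction* of $g$ fixes some elements to be in the set and some to be out. The restrictions obtained by fixing given elements in all possible ways are the *layers* of $g$. A layer is *empty* if it is identically $-\infty$.

**Claim 1.5** *(i) Adding a linear function does not change the switches. A switch of a restriction gives a switch of $g$.*

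*(ii) If $g(S)$ is finite and $S\notin D(g,p)$, then there is a switch $\{S,T\}$ with $g(T)-p(T)>g(S)-p(S)$.*

*(iii) $g$ is pairwise if and only if, for every $p$, every such $S$ can be improved by changing at most two elements.*

**Proof:** For (i), shift the prices, and give the fixed elements very low or very high prices.

For (ii), take the convex hull of the finite points $(\mathbf 1_S,g(S))$ and add the downward vertical ray. The vertices of this polyhedron are exactly those points. At a vertex that does not maximize $y-p\cdot x$, some edge increases this function. That edge is not the downward ray, so it joins $S$ to another set $T$. A linear function exposing a bounded edge has a positive coefficient on $y$. Hence $D(g,p')=\{S,T\}$ for some $p'$.

One direction of (iii) follows from (ii). Conversely, let $D(g,p)=\{S,T\}$ and perturb $p$ slightly in favor of $T$. Then $T$ is the only improvement of $S$. $\square$

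**Claim 1.6** *Let $g_0$ and $g_1$ be the layers without and with an element $e$, both nonempty. For every maximizer $T$ of $g_0$ there is a maximizer $T'$ of $g_1$ such that $\{T,T'+e\}$ is a switch. In particular, $|T\triangle T'|\le1$ if $g$ is pairwise.*

**Proof:** Price $e$ at $\max g_1-\max g_0-\eta$ and all other elements at 0. For small $\eta>0$, the sets better than $T$ are exactly the sets $T'+e$ with $T'$ maximizing $g_1$. Apply Claim 1.5(ii). $\square$

The next lemma is a valuated form of the composition of $\Delta$-matroids [BC95].

**Lemma 1.7** *Pairwise functions are closed under the following operations:*

1. *Sums on disjoint ground sets.*
2. *Projection: $S\mapsto\max\{g(S),g(S+e)\}$.*
3. *Gluing: $S\mapsto\max\{g(S),g(S+e+e')\}$.*
4. *Merging: $S\mapsto\max\{g(A)+g'(B)\}$, over partitions of $S$ into subsets $A,B$ of the two ground sets.*

**Proof:** The first two follow from Claim 1.5(iii). For projection, improve the best extension of $S$, with $e$ priced at 0.

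Suppose the glued function has a switch $\{S,T\}$ of length at least 3. By restricting, assume that its ground set is $S\triangle T$. The prices at which exactly $S$ and $T$ are demanded form a relatively open subset of a hyperplane with normal $\mathbf 1_S-\mathbf 1_T$. Choose a generic $p$ in this subset. Two sets can then tie within a layer of $g$ over $\{e,e'\}$ only if their difference is parallel to the normal, that is, only if they are $S$ and $T$.

The layers are pairwise, so each nonempty layer has a unique maximizer at $p$. Consequently $S$ and $T$ are, in some order, the maximizers of the layer with neither element and the layer with both. If a layer with exactly one of $e,e'$ were nonempty, Claim 1.6 would place its maximizer within distance 1 of both $S$ and $T$. This is impossible, so both such layers are empty. But then $g$ has a switch of length $|S\triangle T|+2$, a contradiction.

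For merging, rename each common element $j$ as $j'$ in $g$ and $j''$ in $g'$. On new elements $j,x',x''$, take the function that is 0 on $\emptyset$, $\{j,x'\}$ and $\{j,x''\}$, and $-\infty$ elsewhere. It is pairwise. Sum all these functions, and glue $x'$ to $j'$ and $x''$ to $j''$. $\square$

GS valuations are pairwise [PL17], and so is every valuation on two items. Merging gives further examples, such as the weight of a maximum matching in the subgraph induced by $S$.

**Thresholds.** Let $g$ be finite and maximized at $E$. Starting from $B_0=\emptyset$, obtain $B_s$ from $B_{s-1}$ by adding a nonempty set with the largest gain per element, until $E$ is reached. The *threshold* $t_j$ of an element is this gain per element at the step where it is added.

Thresholds are nonnegative, and $t(E)=g(E)-g(\emptyset)$. They do not increase along the chain, since otherwise two consecutive steps together would beat the first. Hence, for $c\ge0$ and $B=\{j:t_j>c\}$,
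$$g(B\cup T)-g(B)\le c|T|\qquad\text{for all }T\subseteq E\setminus B.\tag{1}$$

**Lemma 1.8** *Let $g$ be finite, with nested switches of length at most $\kappa$, where $\kappa\ge1$. Let $c\ge0$, and suppose $g(T)-g(\emptyset)\le c|T|$ for all $T$. Then for every $j\in E$,*
$$g(E)\le\max_{T\subseteq E-j}g(T)+\kappa c .$$

**Proof:** Let $\mu$ be the maximum on the right. For $B\subseteq E-j$, put $L=(E-j)\setminus B$ and
$$\varphi_B(x)=\max_{T\subseteq L}\{g(B\cup T+j)-x|T|\}-g(B).$$
Call $x\ge0$ *good* for $B$ if $g(B\cup T)-x|T|\le g(B)$ for all $T\subseteq L$. We show by induction on $|L|$ that every good $x$ satisfies
$$g(E)-\mu\le\varphi_B(x)+(\kappa-1)x.\tag{2}$$

Let $y$ be the least good price. Apply Claim 1.6 to the supersets of $B$, with $e=j$ and price $y$ on $L$. The resulting switch is nested, so $\varphi_B(y)$ is attained with $|T|\le\kappa-1$. Thus $\varphi_B(x)\ge\varphi_B(y)-(\kappa-1)(x-y)$, and it suffices to prove (2) at $y$.

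If $y=0$, then $\varphi_B(0)\ge g(E)-g(B)\ge g(E)-\mu$. If $y>0$, some nonempty $T$ has $g(B\cup T)-y|T|=g(B)$. Then $y$ is good for $B\cup T$ and $\varphi_{B\cup T}(y)\le\varphi_B(y)$, so induction applies.

Finally, $c$ is good for $\emptyset$, and $\varphi_\emptyset(c)\le c$. $\square$

## 2 A local search algorithm for pairwise valuations

We first treat WM. By monotonicity we may assume that allocations assign every item. Let $f(X)$ be the welfare of an allocation $X$. Let $q\ge2$ be an integer and let $\epsilon=1/q$.

**Algorithm 1** (Local search)

1. Set $K=(12960\,q^{q+1})^2$. Give all items to an agent who values $Q$ most.
2. While changing the owners of at most $K$ items raises the welfare by more than $\epsilon f(X)/m$, make such a change.

The initial welfare is at least $\mathrm{OPT}/n$, so there are $O((m/\epsilon)\log n)$ improvements. Each takes $(nm)^{O(K)}$ queries.

**Theorem 2.1** *If all valuations are pairwise, Algorithm 1 returns an allocation $X$ with $\mathrm{OPT}\le(1+54\epsilon)f(X)$.*

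A natural approach would exchange one or two items at a time between $X$ and an optimum, without lowering the sum of their values. Pairwise valuations do not allow this. On three items, let $v(S)=0,1,1,3$ for $|S|=0,1,2,3$. This valuation is pairwise, but moving one or two items from the full set to the empty set lowers the sum from 3 to 2.

Instead we show that a long profitable change contains a shorter one with nearly the same gain per item. We then show that items of very different scales can be treated separately.

Assume $\mathrm{OPT}>0$. Fix an optimal allocation $O$, and put $\tau=\epsilon f(X)/m$. Let $Z$ be the set of items whose *old* owner in $X$ differs from their *new* owner in $O$.

A *plan* is a pair $(M,D)$ of disjoint subsets of $Z$. It moves $M$ to the new owners, discards $D$, and leaves everything else as in $X$. An item that is not discarded is *kept*. Write $f(M,D)$ for the welfare of the plan, and put $h(M)=f(M,\emptyset)-f(X)$. We know that $h(M)\le\tau$ for $|M|\le K$, and we want to bound $h(Z)$.

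**Property 2.2** *Give each item of a set $L\subseteq Z$ a nonempty set of permitted owners, with an additive bonus for each. Fix the owners of all other items. For $R\subseteq L$, let $W(R)$ be the largest welfare plus bonus when exactly the items $R$ of $L$ are kept. Then $W$ is finite and pairwise.*

This holds because $W$ is a merge of restricted valuations with linear terms added.

For disjoint $H,L\subseteq Z$, a set $P\subseteq L$ and a price $x\ge0$, define
$$\Phi_P(H,x)=\max\{f(H\cup M,D)-x|L\setminus D| : M\subseteq P,\ D\subseteq L\setminus M\}.$$
Here $H$ must move, $P$ may move, and each kept item of $L$ costs $x$. Put $\Delta_P(x)=\Phi_P(H,x)-\Phi_P(\emptyset,x)$. At $x=0$ there is no need to discard.

**Lemma 2.3** *(i) $|\Delta_P(x)-\Delta_P(0)|\le2|H|x$.*

*(ii) If discarding all of $L$ attains $\Phi_P(\emptyset,x)$, then some plan attaining $\Phi_P(H,x)$ keeps at most $2|H|$ items of $L$.*

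**Proof:** Replace each item of $H$ by two items, one permitted only to its old owner and one only to its new owner. As in Property 2.2, the best welfare is a finite pairwise function of the set kept. The two maxima are taken in layers of this function that differ in $2|H|$ elements.

Apply Claim 1.6 once for each of these elements. For any maximizer in one layer, we get a maximizer in the other whose kept subset of $L$ differs in at most $2|H|$ items. This gives (ii).

Both maxima are piecewise linear in $x$, with slope equal to minus the number of kept items of $L$. Their slopes therefore differ by at most $2|H|$, which gives (i). $\square$

Let $t_j$ be the thresholds of the function $R\mapsto f(\emptyset,Z\setminus R)$. The *scale* of item $j$ is $s_j=\max(t_j,\tau)$. Then
$$s(Z)\le f(X)+\tau m=(1+\epsilon)f(X).\tag{3}$$
For $c\ge\tau$, let $L(c)=\{j\in Z:s_j\le c\}$.

**Lemma 2.4** *Let $c\ge\tau$, $L=L(c)$, and let $(M,D)$ be a plan with $M\cup D\subseteq L$.*

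*(i) $f(M,D)\le f(\emptyset,L)+4c|L\setminus D|$.*

*(ii) Discarding one more item of $L$ lowers the welfare by at most $8c$.*

**Proof:** Let $W$ be as in Property 2.2, with both owners permitted and no bonuses. Part (i) says that $\emptyset$ is demanded at the uniform price $4c$. By Claim 1.5, it suffices to check sets $R$ with one or two items.

Let $H\subseteq R$ be the items moved in a plan attaining $W(R)$. Apply Lemma 2.3 with $L\setminus H$ in place of $L$ and with $P=\emptyset$. Since $\Delta_\emptyset(0)=h(H)\le\tau$, we get
$$W(R)-c|R\setminus H|\le\Phi_\emptyset(H,c)\le\Phi_\emptyset(\emptyset,c)+\tau+2c|H|.$$
By (1), $\Phi_\emptyset(\emptyset,c)\le f(\emptyset,L)+c|H|$. Hence $W(R)-f(\emptyset,L)\le3c|R|+\tau\le4c|R|$.

For (ii), fix the owners in the plan, and consider welfare as a function of the kept subset of $L\setminus D$. This function is monotone and pairwise. By (i), Lemma 1.8 applies with $\kappa=2$ and price $4c$. $\square$

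### 2.1 Items of one scale

**Lemma 2.5** *Let $c\ge\tau$, and let $Y\subseteq L(c)$ have $N\ge784$ items. Suppose that $h(Y)=\rho N$ with $\rho\ge0$, and that $h(M)\le\rho|M|$ for all $M\subseteq Y$. Then some $M\subseteq Y$ with $N/3<|M|<2N/3$ satisfies*
$$h(M)\ge\rho|M|-240\,c\sqrt N .$$

**Proof:** Rescale so that $8c=1$. By Lemma 2.4(ii), each discard costs at most 1, and hence $\rho\le1$. Consider plans inside $Y$. The *size* of $(M,D)$ is $\sigma=|M|+|D|$, and we put
$$\Psi(M,D)=f(M,D)-f(X)-\rho\sigma .$$
Since $f(M,D)\le f(M\cup D,\emptyset)$, we have $\Psi\le0$. Call a plan *small* if $\sigma\le N/3$, *large* if $\sigma\ge2N/3$, and *medium* otherwise. It suffices to find a medium plan with $\Psi\ge-30\sqrt N$, because we can then move its discarded items too.

*The process.* Choose $R=\lfloor\sqrt N/3\rfloor+1$ disjoint batches in $Y$, each of $r=\lceil\sqrt N\rceil$ items. Note that $N/3<Rr\le N$ and $R\le\sqrt N/2$.

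We maintain a set $F$, a current batch $J$, and numbers $\theta$ and $\lambda$. A plan is *admissible* if $F\subseteq M\cup D$, and its *score* is
$$\Psi(M,D)+\theta|D\cap J|-\lambda\sigma .$$
A plan is *optimal* if it has the best score among admissible plans. Initially $F=\emptyset$ and $\theta=\lambda=0$. For each batch $J$ in turn, we do the following.

1. Raise $\theta$ from 0 to 4 at unit speed, while raising $\lambda$ at speed $7/N$.
2. Add $J$ to $F$.
3. Lower $\theta$ to 0 at unit speed, while raising $\lambda$ at speed $7/N$.

Throughout, $\lambda\le56R/N\le28/\sqrt N\le1$. At $\theta=4$ every optimal plan discards all of $J$, since a further discard costs at most $1+\rho+\lambda\le3$. So step 2 leaves the optimal plans unchanged. Changing the batch at $\theta=0$ also has no effect.

At the start the empty plan is optimal, and it is small. At the end no small plan is admissible.

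*Some medium plan is optimal at some time.* Suppose not. Then in one of the continuous steps there is a time $t_0$ at which a small plan is optimal, and there are later times $t$, arbitrarily close to $t_0$, at which none is. Take $t$ so close that every admissible plan not optimal at $t_0$ is worse at $t$ than every plan optimal at $t_0$. Among the small plans optimal at $t_0$, let $\pi$ be the best at time $t$.

Consider the best score at time $t$ as a function of the kept subset of $J$. Admissibility restricts the permitted owners, and the terms in $\rho$, $\lambda$ and $\theta$ are additive bonuses. By Property 2.2 and projection, this function is pairwise. Since $\pi$ is not optimal at $t$, some admissible plan $\pi'$ beats it and has discards in $J$ that differ in at most two items.

By the choice of $t$, the plan $\pi'$ was optimal at $t_0$, so it is not medium. By the choice of $\pi$, it is not small. Hence it is large. The two plans tied at $t_0$, so at time $t$ the score of $\pi'$ exceeds that of $\pi$ by at most
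$$(t-t_0)\Big(2-\frac7N\cdot\frac N3\Big)<0 .$$
This is a contradiction.

*Conclusion.* Take a time at which a medium plan $(M,D)$ is optimal. The plan $(Y\setminus J,J)$ is admissible and has $\Psi\ge-r$, so its score is at least $-r+\theta r-\lambda N$. The score of $(M,D)$ is at most $\Psi(M,D)+\theta r$. Therefore $\Psi(M,D)\ge-r-\lambda N\ge-30\sqrt N$. $\square$

**Lemma 2.6** *For $c\ge\tau$ and every $M\subseteq L(c)$, we have $h(M)\le(\tau+4320\,c/\sqrt K)\,|M|$.*

**Proof:** Let $\rho_N$ be the least nonnegative number such that $h(M)\le\rho_N|M|$ for all $M\subseteq L(c)$ with at most $N$ items. Then $\rho_K\le\tau$.

If $N>K$ and $\rho_N>\rho_{N-1}$, a set of exactly $N$ items attains $\rho_N$. Lemma 2.5 then gives
$$\rho_N\le\rho_{\lfloor2N/3\rfloor}+720\,c/\sqrt N .$$
Unroll this recurrence. The sizes at which it is used exceed $K$, and each is at most $2/3$ of the one before. So the error terms sum to at most $720c/\big(\sqrt K(1-\sqrt{2/3})\big)<4320c/\sqrt K$. $\square$

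### 2.2 Combining the scales

Let $G(c)=\max\{h(M):M\subseteq L(c)\}$.

**Lemma 2.7** *For $\tau\le c\le c'$,*
$$G(c')-G(c)\le|L(c')\setminus L(c)|\cdot\big(16c+3\tau+12960\,c'/\sqrt K\big).$$

**Proof:** Let $L=L(c)$ and $x=4c$. Take a set attaining $G(c')$, and let $H$ be its part outside $L$. Then $G(c')-G(c)=\Delta_L(0)$.

By Lemma 2.4(i), discarding all of $L$ attains $\Phi_L(\emptyset,x)$. By Lemma 2.3(ii), some plan attaining $\Phi_L(H,x)$ moves only a set $P\subseteq L$ of at most $2|H|$ items besides $H$. Permitting only $P$ to move changes neither maximum, so $\Delta_P(x)=\Delta_L(x)$. Two applications of Lemma 2.3(i) give
$$\Delta_L(0)\le\Delta_L(x)+8c|H|=\Delta_P(x)+8c|H|\le\Delta_P(0)+16c|H| .$$
Finally, $\Delta_P(0)\le\max_{M\subseteq P}h(H\cup M)$. These sets lie in $L(c')$ and have at most $3|H|$ items, so Lemma 2.6 completes the proof. $\square$

**Proof of Theorem 2.1:** Say that item $j$ has *level* $r\ge1$ if $\tau q^{r-1}<s_j\le\tau q^r$. Choose $a\in\{1,\dots,q\}$ so that the items with level congruent to $a$ modulo $q$ have total scale at most $\epsilon\,s(Z)$. Put $c_i=\tau q^{a-1+iq}$ for $i\ge0$.

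By Lemma 2.6, $G(c_0)\le2\tau|L(c_0)|$. Since $12960\,c_{i+1}/\sqrt K=\epsilon c_i$, Lemma 2.7 gives
$$G(c_{i+1})-G(c_i)\le\sum_{j\in L(c_{i+1})\setminus L(c_i)}(17c_i+3\tau).$$
In this sum, $c_i\le s_j$ for items of level $a+iq$, and $c_i\le\epsilon s_j$ for all other items. Summing over $i$ and using (3),
$$f(O)-f(X)=h(Z)\le34\,\epsilon\,s(Z)+3\tau m\le54\,\epsilon f(X).\qquad\square$$

### 2.3 Extension to SM

Let $\bar u_i(S)=\max_{T\subseteq S}u_i(T)$. This is a valuation, and it is pairwise because it is the merge of $u_i$ with the zero function. The SM instance is equivalent to WM with the valuations $\bar u_i$, where each agent keeps the best subset of its bundle.

We can evaluate $\bar u_i(S)$ with $O(m^2)$ value queries by admitting the items of $S$ one at a time. Suppose $T$ is a maximizer before $j$ is admitted. By Claim 1.6, either $T$ or some $T'+j$ with $|T\triangle T'|\le1$ is a maximizer afterwards. This proves Theorem 1.1(a). The same procedure answers demand queries for pairwise valuations.

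## 3 Primal-dual algorithm for SM

In this section all nested switches have length at most $\kappa$, and other switches may be arbitrarily long. By Claim 1.5(i), the same is true of the functions $u_i$.

The *configuration LP* maximizes $\sum_{i,S}u_i(S)x_{i,S}$ over $x\ge0$, with total weight at most 1 on each agent and each item. Its dual is
$$\min\Big\{\sum_iy_i+p(Q)\ :\ y_i+p(S)\ge u_i(S)\ \ \forall i,S;\quad y,p\ge0\Big\}.\tag{4}$$

**Theorem 3.1** *Algorithm 2 below obtains at least $1/(4\kappa)$ times the value of the configuration LP.*

The algorithm lets a later agent displace an earlier one by paying twice the damage, as in streaming matching [FKM+05]. The next lemma bounds that damage by a linear function.

**Lemma 3.2** *Suppose $u_i(S)=\bar u_i(S)$, and let $t$ be the thresholds of $u_i$ on the subsets of $S$. Then $t(S)=u_i(S)$, and $\bar u_i(S\setminus D)\ge u_i(S)-\kappa\,t(D)$ for every $D\subseteq S$.*

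**Proof:** The equality holds by construction. Start with $R=S$, and process the items of $D$ in reverse order of the chain. When we reach an item $j\in B_s\setminus B_{s-1}$, we will still have $B_{s-1}\subseteq R$.

If $j\in R$, apply Lemma 1.8 to the sets between $B_{s-1}$ and $R$, with $c=t_j$. It gives a set $R'$ with $B_{s-1}\subseteq R'\subseteq R-j$ and $u_i(R')\ge u_i(R)-\kappa t_j$. Replace $R$ by $R'$ and continue. $\square$

The thresholds can be computed in polynomial time. Apply Claim 1.5(ii) to the supersets of $B_{s-1}$, at a uniform price just below the best gain per item. It shows that this gain is attained by adding at most $\kappa$ items.

**Algorithm 2** (Primal-dual)

1. Set $w_j=0$ for all items.
2. For $i=1,\dots,n$, find a set $S_i$ maximizing $u_i(S)-2w(S)$, and let $y_i$ be the maximum. Compute the thresholds $t^i$ of $u_i$ on $S_i$, and add $\kappa t^i_j$ to $w_j$ for each $j\in S_i$.
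3. Offer each item to the last agent who chose it. Each agent keeps the best subset of its offer.

**Proof of Theorem 3.1:** Prices are nonnegative, so $u_i(S_i)=\bar u_i(S_i)$ and Lemma 3.2 applies. Let $U=\sum_iu_i(S_i)$. Let $\Pi$ be the sum over $i$ of $w(S_i)$, measured just before the update by agent $i$. Then $\sum_iy_i=U-2\Pi\ge0$.

Prices only rise, so $y$ together with the final prices $2w$ is feasible for (4). At the end $w(Q)=\kappa U$. The LP value is thus at most $(2\kappa+1)U-2\Pi$.

If agent $i$ loses item $j$, then $w_j\ge\kappa t^i_j$ when the next agent chooses $j$. By Lemma 3.2 the total loss is at most $\Pi$, so the surplus is at least $U-\Pi$. Finally,
$$4\kappa(U-\Pi)-\big((2\kappa+1)U-2\Pi\big)=(2\kappa-1)(U-2\Pi)\ge0.\qquad\square$$

This proves Theorem 1.2(a).

## 4 Inapproximability of WM and SM

Let $\{S,T\}$ be a switch of length at least 2 of a valuation $v$, at prices $p$. We may take $p$ rational, since the conditions on $p$ are a rational equation and strict rational inequalities. Let $\delta>0$ be such that every other set has utility at least $\delta$ lower.

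Every $j\in S\triangle T$ has $p_j>0$. For example, if $j\in T\setminus S$ had $p_j\le0$, then $S+j$ would be demanded too.

### 4.1 Hardness from a switch of length at least three

We prove Theorem 1.1(b) by a reduction from vertex cover in cubic graphs. This problem is NP-hard to approximate within some constant greater than 1 [AK00]. Let the graph have $N$ vertices and a minimum cover of size $k\ge N/2$.

Name $S$ and $T$ so that $S\setminus T$ contains two items $a$ and $b$. Let $d$ be a third item of $S\triangle T$. A *copy* is an agent with valuation $v$ on fresh items, of which only those in $S\cup T$ are on sale. An item is *free* if its copy does not take it. A copy is *open* if it takes $T$, and *closed* if it takes $S$.

Each vertex receives three *ports* and one *toll item*, as follows.

- If $d\in S\setminus T$, use one copy. The ports are $a,b,d$, and the toll item is $a$.
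- If $d\in T\setminus S$, use two copies, indexed 1 and 2. The ports are $a_1,b_1,b_2$, and the toll item is $a_2$. The pair $\{d_1,a_2\}$ is an internal *link*.

Each edge of the graph becomes a link consisting of one port from each endpoint. Every port is used once, so no item lies in two links.

Choose a rational $\gamma>0$ with $4\gamma<\delta$ and $\gamma<p_a$. Put $\pi_j=p_j-\gamma$ for toll items and $\pi_j=p_j$ otherwise. We add two kinds of unit-demand agents.

- For each item $j$ of $S\triangle T$ in each copy, there is an agent who values only $j$, at $\pi_j$.
- For each link, there is an agent who values each of its two items $j$ at $\pi_j+\gamma$.

We may assume that each copy takes $S\cap T$, since nobody else wants those items. Once the bundles of the copies are fixed, the best use of the free items earns $\pi_j$ for each. It earns a further $\gamma$ for each link that is *served*, meaning that the link contains a free item. The welfare is therefore
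$$W_0-(\text{utility lost by the copies at prices }p)-\gamma\,(\#\text{free toll items}+\#\text{unserved links}),$$
where $W_0=O(N)$ does not depend on the allocation.

Closing a copy that is neither open nor closed gains at least $\delta$ and loses at most $4\gamma$. So we may assume that every copy is open or closed. Call the last bracket the *penalty*.

Given a vertex cover, open the copies of its vertices and close all others. Every link is served, and the penalty equals the size of the cover.

Conversely, given any states, mark each vertex that has a free port. With one copy, a marked vertex has a free toll item. With two copies, either the second is open and the toll item is free, or only the first is open and the internal link is unserved. The marked vertices, together with one endpoint of each unserved edge, thus form a cover no larger than the penalty.

Hence $\mathrm{OPT}=W_0-\gamma k$. A $(1-\epsilon)$-approximation yields a cover of size at most $k+\epsilon W_0/\gamma=(1+O(\epsilon))k$, where the hidden constant depends only on $v$. This proves Theorem 1.1(b). $\square$

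### 4.2 Hardness from a long nested switch

**Lemma 4.1** *Suppose $v$ has a nested switch of length $k\ge2$. There is $\gamma>0$ such that every $k$-partite $k$-uniform hypergraph gives an SM instance whose items are the vertices, with one copy of $v$ per edge. Each agent has surplus $\gamma$ for its whole edge, and surplus at most 0 for any set that does not contain its edge.*

**Proof:** Let $T\setminus S=\{1,\dots,k\}$. Each agent holds a private copy of $S$, and the vertex of its edge in part $r$ plays the role of item $r$. Items outside $T$ are not on sale. Give every vertex in part $r$ the cost $p_r-\eta$, where $0<\eta<\min(\delta/k,\,p_1,\dots,p_k)$. The whole edge has surplus $\gamma=k\eta$. A nonempty proper subset has surplus at most $-\delta+k\eta<0$, and other items only add cost. $\square$

The optimal surplus is thus $\gamma$ times the size of a maximum $k$-dimensional matching. Any solution of surplus $\gamma s$ yields a matching of size at least $s$.

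For every $\eta>0$ and all large $k$, this matching problem has no $(12+\eta)/k$-approximation unless NP $\subseteq$ BPP [LST25]. It is also NP-hard to approximate within $C(\log k)/k$, for an absolute constant $C$ and all large $k$ [HSS06]. If $\kappa$ is finite, take $k=\kappa$. If $\kappa$ is infinite, take $k$ arbitrarily large. This proves Theorem 1.2(b). $\square$

In both reductions the valuations have constant size, so demand queries are easy to answer.

### 4.3 Hardness beyond gross substitutes

We prove Theorem 1.3. If $\ell(\mathcal V)\ge3$, apply Theorem 1.1(b). Otherwise, take $v\in\mathcal V$ that is not GS. By Claim 1.5(ii) and [GS99], it has a nested switch of length 2.

Consider a matroid whose ground set is split into $N$ pairs. Let $\nu$ be the largest number of pairs with independent union. Computing $\nu$ requires exponentially many oracle queries [JK82].

Apply Lemma 4.1 with the pairs as edges. Add one agent with the GS valuation $\gamma\,\mathrm{rank}(S)+z(S)$ and no holdings. We may assume that this agent takes an independent set $I$. The best surplus is then $\gamma(|I|+\#\text{pairs disjoint from }I)$, so the optimum is $\gamma(N+\nu)$.

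To obtain a WM instance, put the private holdings on sale, and replace each cost $z_j$ by an agent who values only $j$, at $z_j$. This adds a known constant of order $N$ to the optimum. An FPTAS with $\epsilon=\Theta(1/N)$ would determine $\nu$ with polynomially many queries, which is impossible. Demand queries do not help, by Section 2.3. $\square$

## 5 Discussion

Two parameters describe the approximability of these allocation problems. For classes containing the unit-demand valuations, the longest switch decides whether there is a PTAS. The longest nested switch determines the ratio for SM up to a constant factor.

The lower bound in Theorem 1.2 uses costs and holdings, and we make no such claim for WM. The constant in Theorem 1.1(b) depends on the valuation. In particular, this paper does not determine the ratio for budgeted allocation or the integrality gap of its configuration LP, both left open in [CG10]. An approximation slightly better than $3/4$ is known [Kal16], as is hardness beyond $227/243$ by reduction from Unique Games [Vis26]. The gap is at most $2\sqrt2-2$ [KMN+15].

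### 5.1 The configuration LP relaxation

Chakrabarty and Goel proposed the configuration LP as a route to better algorithms. For SM, its integrality gap has the same order as the best possible ratio, for every class.

**Theorem 5.1** *If $3\le\kappa(\mathcal V)<\infty$, the integrality gap of the configuration LP for SM$(\mathcal V)$ lies between $1/(4\kappa)$ and $2/(\kappa-1)$.*

**Proof:** The lower bound is Theorem 3.1. For the upper bound, take a prime $r$ with $(\kappa-1)/2\le r\le\kappa-1$. In the affine plane of order $r$, use the lines as vertices and the $r+1$ parallel classes as parts. Each point gives an edge consisting of the lines through it, padded to size $\kappa$ with private vertices.

Any two edges meet, while weight $1/r$ on each of the $r^2$ edges is feasible. By Lemma 4.1, the optimum is $\gamma$ and the LP value is at least $r\gamma$. $\square$

The LP does not detect the boundary in Theorem 1.1. Take three items and three agents, each valuing a different pair at 1 and single items at 0. These valuations are pairwise, and the gap is $2/3$, although local search is a PTAS for the whole pairwise class. Whether local search can also beat the configuration LP for budgeted allocation is a question we do not resolve here.

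## References

- [AK00] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237, 2000.
- [BC95] A. Bouchet and W. H. Cunningham. Delta-matroids, jump systems, and bisubmodular polyhedra. *SIAM J. Discrete Math.*, 8, 1995.
- [BK19] E. Baldwin and P. Klemperer. Understanding preferences: "demand types", and the existence of equilibrium with indivisibilities. *Econometrica*, 87, 2019.
- [CCLV25] N. Cheung, T. Chin, G. Liu and C. Vinzant. Valuated delta matroids and principal minors of Hermitian matrices. arXiv:2507.16275, 2025.
- [CG10] D. Chakrabarty and G. Goel. On the approximability of budgeted allocations and improved lower bounds for submodular welfare maximization and GAP. *SIAM J. Computing*, 39, 2010.
- [CTZ19] W. Chen, S.-H. Teng and H. Zhang. Capturing complementarity in set functions by going beyond submodularity/subadditivity. *ITCS*, 2019.
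- [DG26] A. Dudeja and M. Grilnberger. A weighted-to-unweighted reduction for matroid intersection. arXiv:2602.15702, 2026.
- [Fed01] T. Feder. Fanout limitations on constraint systems. *Theoretical Computer Science*, 255, 2001.
- [FFI+15] U. Feige, M. Feldman, N. Immorlica, R. Izsak, B. Lucier and V. Syrgkanis. A unifying hierarchy of valuations with complements and substitutes. *AAAI*, 2015.
- [FI13] U. Feige and R. Izsak. Welfare maximization and the supermodular degree. *ITCS*, 2013.
- [FKM+05] J. Feigenbaum, S. Kannan, A. McGregor, S. Suri and J. Zhang. On graph problems in a semi-streaming model. *Theoretical Computer Science*, 348, 2005.
- [GP13] M. Gupta and R. Peng. Fully dynamic $(1+\epsilon)$-approximate matchings. *FOCS*, 2013.
- [GS99] F. Gul and E. Stacchetti. Walrasian equilibrium with gross substitutes. *J. Economic Theory*, 87, 1999.
- [HSS06] E. Hazan, S. Safra and O. Schwartz. On the complexity of approximating $k$-set packing. *Computational Complexity*, 15, 2006.
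- [JK82] P. M. Jensen and B. Korte. Complexity of matroid property algorithms. *SIAM J. Computing*, 11, 1982.
- [Kal16] C. Kalaitzis. An improved approximation guarantee for the maximum budgeted allocation problem. *SODA*, 2016.
- [KKR19] A. Kazda, V. Kolmogorov and M. Rolínek. Even delta-matroids and the complexity of planar Boolean CSPs. *ACM Trans. Algorithms*, 15, 2019.
- [KMN+15] C. Kalaitzis, A. Mądry, A. Newman, L. Poláček and O. Svensson. On the configuration LP for maximum budgeted allocation. *Math. Programming*, 154, 2015.
- [LLN06] B. Lehmann, D. Lehmann and N. Nisan. Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior*, 55, 2006.
- [LST25] E. Lee, O. Svensson and T. Thiery. Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection. *STOC*, 2025.
- [LSV13] J. Lee, M. Sviridenko and J. Vondrák. Matroid matching: the power of local search. *SIAM J. Computing*, 42, 2013.
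- [NS06] N. Nisan and I. Segal. The communication requirements of efficient allocations and supporting prices. *J. Economic Theory*, 129, 2006.
- [PL17] R. Paes Leme. Gross substitutability: an algorithmic survey. *Games and Economic Behavior*, 106, 2017.
- [RGP02] H. Reijnierse, A. van Gellekom and J. Potters. Verifying gross substitutability. *Economic Theory*, 20, 2002.
- [Set26] Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. arXiv:2612.07662, 2026.
- [Sot14] J. A. Soto. A simple PTAS for weighted matroid matching on strongly base orderable matroids. *Discrete Applied Math.*, 164, 2014.
- [Vis26] V. Viswanathan. Improved hardness results for Nash social welfare, budgeted allocation and GAP via the Unique Games Conjecture. arXiv:2605.27098, 2026.
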